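\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\title{How much is lost by using the same lambda in a FOU$(p)$ process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent On real data, FOU$(p)$ models with one repeated $\lambda$ have been found to predict about as well as models with different $\lambda$'s. We determine how far this is true in the worst case. We measure a model by how much it improves on the one-step predictor of the driving fractional Brownian motion. Let $\Delta$ be the sampling step, $\delta=\Delta(\sum\lambda_i^2)^{1/2}$ and $N=\min\{p,\log(1/\delta)\}$. For every Hurst parameter, the best model with a single $\lambda$ keeps, in the worst case, a fraction $(\kappa+o(1))/\log N$ of the optimal improvement, where $\kappa\approx3.904$. Over all orders this is $(\kappa+o(1))/\log\log(1/\delta)$. We also find the exact asymptotic fraction kept by $k$ different values, uniformly in $k$. For $p=2$ and $\Delta\to0$, the largest fraction that can be lost is $1/(1+\varphi^5)\approx8.3\%$, where $\varphi$ is the golden ratio, provided that the order of the fitted model may be chosen. Otherwise almost all the improvement can be lost.
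\end{abstract}

AMS: 62M10, 62M20, 60G25

\section{Introduction}\label{introduction}

Kalemkerian and Le\'on \cite{KL} defined the FOU$(p)$ processes by applying $p$ Ornstein--Uhlenbeck operators, with parameters $\lambda_1,\dots,\lambda_p$, to a fractional Brownian motion (fBm). The construction follows \cite{Arratia}, and for $p=1$ it gives the fractional Ornstein--Uhlenbeck process of \cite{Cheridito}. The parameters $H$ and $\sigma$ of the fBm have explicit estimators that do not involve $p$ or the $\lambda_i$. The $\lambda_i$ are estimated by minimizing a Whittle contrast numerically \cite{KL,K20}.

In \cite{K22}, Kalemkerian proposed to take all the $\lambda_i$ equal, and gave an explicit estimator of their common value. The justification for this restriction is empirical: on four data sets it made no appreciable difference to the performance of the model. In this work we ask how large the loss can be. More generally, we ask how many different values of $\lambda$ are needed to predict an arbitrary FOU$(p)$ process. As far as we know, there is no earlier theoretical result on either question.

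Prediction with a wrong spectral density has been studied by Cleveland \cite{Cleveland} and Stein \cite{Stein88,Stein99}. Stein's results say, under suitable conditions, that a model with the right behaviour at high frequencies is asymptotically optimal as the observations become dense. All the FOU models with given $H$ and $\sigma$ behave like the fBm at high frequencies, so this criterion cannot separate them from each other, or from a model with no $\lambda$ at all. We therefore study the part of the prediction error that the $\lambda$'s remove, and we compute the fraction of it that a restricted model still removes.

In Section \ref{preliminaries} we recall the FOU$(p)$ processes. In Section \ref{prediction} we define the gain of a model (Subsection 3.1) and state the main result (Subsection 3.2). It gives the worst-case fraction of the gain kept by $k$ values of $\lambda$, with its exact constant. In Section \ref{comparison} we solve the case $p=2$ explicitly and compare three ways of choosing the single $\lambda$. Section \ref{conclusions} contains the conclusions and Section \ref{proofs} the proofs. The proofs borrow two ideas from approximation theory: Gauss quadrature for Chebyshev systems \cite{KS}, and the counting of zeros for variation diminishing kernels \cite{MSW,Pinkus}.

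\section{Preliminaries}\label{preliminaries}

We fix $H\in(0,1)$ and put $s=1+2H$.

\begin{definition}
Let $B_H$ be a fBm with Hurst parameter $H$, let $\sigma>0$, and let $\lambda=(\lambda_1,\dots,\lambda_p)$ be a list of positive numbers. Write $T_a(y)(t)=\int_{-\infty}^te^{-a(t-z)}dy(z)$. The FOU$(\lambda,\sigma,H)$ process, of order $p$, is
\[
X=T_{\lambda_1}\circ\dots\circ T_{\lambda_p}(\sigma B_H).
\]
\end{definition}

We only use the fact that $X$ is a centered stationary Gaussian process with spectral density
\begin{equation}\label{density}
\frac{\sigma^2\Gamma(2H+1)\sin(\pi H)}{2\pi}\,|x|^{-s}\prod_{i=1}^p\frac{x^2}{x^2+\lambda_i^2},
\end{equation}
see \cite{KL,K20}.

\begin{notation}
Lists are finite and may contain repetitions. The list made of $q$ copies of $a$ is $a^{(q)}$, and the empty list $\emptyset$ corresponds to $\sigma B_H$. For a list $\alpha$ we put
\[
U_\alpha(x)=\sum_i\log\Big(1+\frac{\alpha_i^2}{x^2}\Big),\qquad
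F_\alpha(x)=\sum_{j\in\mathbb Z}|x+2\pi j|^{-s}e^{-U_\alpha(|x+2\pi j|)}.
\]
We write $\av{f}=\frac1\pi\int_0^\pi f(x)dx$.
\end{notation}

By (\ref{density}), the spectral density of the equispaced sample $\{X_{j\Delta}\}_{j\in\mathbb Z}$ is a constant multiple of $F_{\Delta\lambda}$.

\section{Prediction with few values of $\lambda$}\label{prediction}

\subsection{The gain of a model}

Suppose that $X\sim$ FOU$(\lambda,\sigma,H)$. We predict $X_0$ from $X_{-\Delta},X_{-2\Delta},\dots$ with the linear predictor that would be optimal for another list $\mu$ and the same $H$. The error filter of this predictor has squared modulus $e^{\av{\log F_{\Delta\mu}}}/F_{\Delta\mu}$. This function is bounded, also for $\mu=\emptyset$, so the filter can be applied to $X$. The mean squared error is
\begin{equation}\label{mse}
E(\mu)=c_0\av{F_{\Delta\lambda}/F_{\Delta\mu}}\,e^{\av{\log F_{\Delta\mu}}},
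\end{equation}
where $c_0$ depends only on $\sigma$, $H$ and $\Delta$.

\begin{definition}
The gain of the model $\mu$ is $G(\mu)=\log\big(E(\emptyset)/E(\mu)\big)$. The optimal gain is $G^*=G(\lambda)$. For $k\geq1$, $G_k$ is the supremum of $G(\mu)$ over the lists $\mu$, of any length, that take at most $k$ different values.
\end{definition}

Thus $G_1$ is the best gain of a model with the same $\lambda$, and $G_1\leq G_2\leq\dots\leq G^*$. The prediction errors are centered Gaussian variables. Hence the ratio $G_k/G^*$ does not change if the mean squared error is replaced by the mean absolute error used in \cite{K22}.

The size of the gains is governed by
\[
\delta=\Delta\,(\lambda_1^2+\dots+\lambda_p^2)^{1/2},
\]
which does not depend on the unit of time.

\begin{proposition}\label{size}
There is $\delta_0=\delta_0(H)>0$ such that, for every $p$ and $\lambda$ with $\delta\leq\delta_0$,
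\[
\delta/8\leq G_1\leq G^*\leq\delta\min\big\{\sqrt p,\;2\sqrt{\log(1/\delta)}\big\}.
\]
\end{proposition}

\subsection{The worst case}

\begin{definition}
For $p\in\{1,2,\dots,\infty\}$, $\rho_k(p,\delta)$ is the infimum of $G_k/G^*$ over all FOU processes of order at most $p$ with the given value of $\delta$.
\end{definition}

To describe $\rho_k$, define
\[
K(y)=e^y\log(1+e^{-2y}),\qquad M(d)=\max_{y\in\mathbb R}\sum_{j\in\mathbb Z}K(y+jd),\qquad r(\theta)=\frac{\pi\theta}{M(1/\theta)},
\]
and $\kappa=\pi/\max K\approx3.904$.

\begin{proposition}\label{profile}
The function $r$ is continuous on $(0,\infty)$, takes values in $(0,1)$, and satisfies
\begin{equation}\label{poisson}
\frac1{r(\theta)}=\max_{y\in\mathbb R}\sum_{j\in\mathbb Z}\frac{e^{ijy}}{(1-2\pi ij\theta)\cosh(\pi^2j\theta)}.
\end{equation}
Moreover, $r(\theta)\sim\kappa\theta$ as $\theta\to0$, and $1-r(\theta)\sim\frac{2}{\pi\theta}e^{-\pi^2\theta}$ as $\theta\to\infty$.
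\end{proposition}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $H\in(0,1)$ and $N=\min\{p,\log(1/\delta)\}$. As $N\to\infty$,
\[
\rho_k(p,\delta)=(1+o(1))\;r\Big(\frac{k}{\log N}\Big),
\]
uniformly in $k\geq1$.
\end{theorem}

Combining it with Proposition \ref{profile} gives the answer for the models of \cite{K22}.

\begin{corollary}
As $N\to\infty$, $\rho_1(p,\delta)\sim\kappa/\log N$. In particular, with no restriction on the true order,
\[
\rho_1(\infty,\delta)\sim\frac{\kappa}{\log\log(1/\delta)}\qquad\text{as }\delta\to0.
\]
Also, as $N\to\infty$, we have $\rho_k\to0$ if and only if $k/\log N\to0$, and $\rho_k\to1$ if and only if $k/\log N\to\infty$.
\end{corollary}

\begin{remark}
Formula (\ref{poisson}) gives $r(1/2)>0.99$. So, for large $N$, $\lceil\frac12\log N\rceil$ different values always keep $99\%$ of the gain.
\end{remark}

\begin{remark}
The proof shows that harmonic lists, with $\lambda_i$ proportional to $1/i$ over a long range of indices, are asymptotically the worst for all $k$ at once. The models constructed for the lower bound never have larger order than the true process. Hence the theorem also holds if this restriction is added to the definition of $G_k$.
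\end{remark}

\section{A comparison for $p=2$}\label{comparison}

For two parameters the fraction can be computed. Let $\varphi=(1+\sqrt5)/2$ and
\[
P=\frac{\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}\in\Big(0,\frac14\Big],\qquad
\psi(P)=\max_{t>0}\Big(4t-2t^2-\frac{t^4}{P}\Big).
\]

\begin{theorem}\label{two}
Fix $H\in(0,1)$ and $\lambda=(\lambda_1,\lambda_2)$.
\begin{enumerate}
\item We have
\[
\lim_{\Delta\to0}\frac{G_1}{G^*}=\frac{\max\{1,\psi(P)\}}{1+P}\geq\frac{\varphi^5}{1+\varphi^5}=0.917\dots,
\]
with equality if and only if $P=\varphi^{-5}$.
\item If the fitted model must have order $2$, then
\[
\lim_{\Delta\to0}\ \sup_{a>0}\frac{G(a^{(2)})}{G^*}=\frac{\psi(P)}{1+P}\leq3P^{1/3},
\]
which tends to $0$ as $\lambda_1/\lambda_2\to0$.
\end{enumerate}
\end{theorem}

The estimator of \cite{K22} chooses the common value by matching the variance. For $H=1/2$ the true variance is $\sigma^2/(2\lambda_1+2\lambda_2)$, so the matching value in a model of order $2$ is $(\lambda_1+\lambda_2)/2$. By (\ref{limits}) below, this model keeps in the limit the fraction $\big(\frac32-\frac1{16P}\big)/(1+P)$. For $P<1/24$ this is negative, that is, the model predicts worse than the fBm. Table \ref{tab} evaluates the three formulas. Its second row is the pair $(0.3,0.8)$ simulated in \cite{K20}, and its third row is $P=\varphi^{-5}$.

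\begin{table}[ht]
\caption{Limit as $\Delta\to0$ of the fraction of $G^*$ kept by a single $\lambda$.}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$\lambda_2/\lambda_1$ & best of order $1$ & best of order $2$ & matched variance ($H=1/2$)\\
\hline
$1$ & $0.800$ & $1.000$ & $1.000$\\
$8/3$ & $0.834$ & $0.995$ & $0.989$\\
$8.98$ & $0.917$ & $0.917$ & $0.740$\\
$100$ & $0.990$ & $0.551$ & $-4.83$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{conclusions}

A single $\lambda$ does not keep a fixed fraction of the predictive gain of every FOU process. However, the worst-case fraction decreases only like $1/\log p$, and never faster than $1/\log\log(1/\delta)$. This supports the empirical observation of \cite{K22}, with one qualification: the order must be chosen together with $\lambda$, because keeping the true order can lose almost everything even for $p=2$. Our results are asymptotic. They concern the approximation error, with the true $H$ and an infinite past, and do not include the cost of estimating the parameters.

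\section{Proofs}\label{proofs}

The constants $c,C>0$ depend only on $H$, and $\delta$ is always small. Terms written $o(\delta)$ are uniform in the lists involved. We put $\alpha=\Delta\lambda$ and $\beta=\Delta\mu$, and write $G(\beta)$ for $G(\mu)$.

A list is identified with its counting measure. More generally, for a positive measure $\nu$ with finite support in $(0,\infty)$, we put
\[
U_\nu(x)=\int\log(1+t^2/x^2)\,d\nu(t),\qquad |\nu|_1=\int t\,d\nu,\qquad|\nu|_2^2=\int t^2d\nu .
\]
Thus $|\alpha|_2=\delta$. The function $U_\nu$ is nonincreasing, and
\begin{equation}\label{basic}
\int_0^\infty U_\nu=\pi|\nu|_1,\qquad U_\nu(x)\leq\frac{|\nu|_2^2}{x^2},\qquad\frac1\pi\int_0^\infty\min\{U_\nu,a\}\leq|\nu|_2\sqrt a .
\end{equation}
The kernel $K$ satisfies $0<K(y)\leq Ce^{-|y|/2}$ and $\int K=\pi$. It enters through the identity
\begin{equation}\label{conv}
xU_\nu(x)=\int K(\log x-\log t)\,t\,d\nu(t).
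\end{equation}

Define $u_\nu=\log(F_\emptyset/F_\nu)$, and write $u=u_\alpha$, $v=u_\beta$. From (\ref{mse}),
\begin{equation}\label{gain}
G(\beta)=\av v-\log\Big(1+\frac{Y}{\av{e^{-u}}}\Big),\qquad Y=\av{e^{-u}(e^v-1)},
\end{equation}
\begin{equation}\label{regret}
G^*-G(\beta)=\av{u-v}+\log\av{e^{v-u}}.
\end{equation}
Finally, put
\[
\ell=s\log(1/\delta),\qquad J(\nu)=\frac1\pi\int_0^\infty\min\{U_\nu,\ell\}.
\]
The functional $J$ is subadditive, and $J(\nu)\leq\min\{|\nu|_1,|\nu|_2\sqrt\ell\}$.

\subsection{Proofs of the propositions}

The first lemma says that sampling truncates $U_\nu$ at the level $\ell$. The second estimates the gain of a model whose spectral density lies above the true one.

\begin{lemma}\label{alias}
We have $0\leq u_\nu\leq U_\nu$ on $(0,\pi]$. With $\eta=C\log\ell/\ell$, the following hold.
\begin{enumerate}
\item[(a)] $u_\nu(x)\geq(1-\eta)\min\{U_\nu(x),\ell\}$ for $x\leq\delta\ell$.
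\item[(b)] If $0<|\nu|_2\leq1$, then $\av{u_\nu}\leq C|\nu|_2\log(e/|\nu|_2)$.
\item[(c)] If $|\nu|_2\leq\delta$, then $\av{u_\nu}=J(\nu)+o(\delta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{minor}
If $\beta$ is a list with $U_\beta\leq U_\alpha$ on $(0,\infty)$, then
\[
G(\beta)\geq J(\beta)-2|\beta|_2-o(\delta),\qquad G^*-G(\beta)\leq J(\alpha)-J(\beta)+o(\delta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{alias}]
For $x\in(0,\pi]$, $e^{-u_\nu(x)}$ is a weighted average of the numbers $e^{-U_\nu(|x+2\pi j|)}$. They lie in $[e^{-U_\nu(x)},1]$, so $0\leq u_\nu\leq U_\nu$. The terms with $j\neq0$ have total weight $\omega(x)=1-x^{-s}/F_\emptyset(x)\in[cx^s,Cx^s]$, and
\begin{equation}\label{omega}
\omega\,e^{-U_\nu(\pi)}\leq e^{-u_\nu}\leq(1-\omega)e^{-U_\nu}+\omega .
\end{equation}

The function $z\mapsto-\log((1-\omega)e^{-z}+\omega)$ is concave, increasing and zero at $0$. If $x\leq\delta\ell$, then $\omega\leq C\ell^se^{-\ell}$, so its value at $z=\ell$ is at least $(1-\eta)\ell$. This proves (a).

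If $|\nu|_2\leq1$, (\ref{omega}) gives $u_\nu(x)\leq s\log(1/x)+C$. Using this for $x\leq|\nu|_2$, and (\ref{basic}) for $x>|\nu|_2$, we obtain (b).

Now let $|\nu|_2\leq\delta$. The same bound shows that $u_\nu\leq(1+\eta)\min\{U_\nu,\ell\}$ for $x\geq\delta/\ell^2$, and that the integral of $u_\nu$ over $(0,\delta/\ell^2)$ is $O(\delta/\ell)$. Also $\int_{\delta\ell}^\infty U_\nu\leq\delta/\ell$. Together with (a), this gives
\[
|\av{u_\nu}-J(\nu)|\leq\eta J(\nu)+O(\delta/\ell)\leq\eta\delta\sqrt\ell+O(\delta/\ell)=o(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{minor}]
The hypothesis gives $v\leq u$ and, letting $x\to\infty$, $|\beta|_2\leq\delta$. By (\ref{basic}),
\begin{equation}\label{mass}
1-\delta\leq\av{e^{-u}}\leq1,
\end{equation}
and $Y\leq\av{1-e^{-v}}\leq\av{\min\{U_\beta,1\}}\leq|\beta|_2$. Both claims now follow from (\ref{gain}), (\ref{regret}) and Lemma \ref{alias}(c).
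\end{proof}

\begin{proof}[Proof of Proposition \ref{size}]
We have $G^*\leq\av u$. This is at most $|\alpha|_1\leq\delta\sqrt p$, and also at most $\delta\sqrt\ell+o(\delta)$. Since $s<3$, the upper bound follows.

For the lower bound, let $\beta$ have the single entry $\delta/4$. Then $\av v=\delta/4+o(\delta)$ by Lemma \ref{alias}(c), and $e^v-1\leq\delta^2/(16x^2)$. Since $e^{U_\alpha}\geq1+\delta^2/x^2$, (\ref{omega}) gives
\[
Y\leq\frac{\delta^2}{16}\av{\frac1{x^2+\delta^2}+Cx^{s-2}}\leq\frac\delta{32}+C\delta^2 .
\]
By (\ref{gain}) and (\ref{mass}), $G(\beta)\geq\av v-2Y\geq\delta/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{profile}]
The exponential decay of $K$ shows that $M$ is continuous and that $M(d)\to\max K$ as $d\to\infty$. Hence $r(\theta)\sim\kappa\theta$ at $0$. Differentiation gives
\begin{equation}\label{ode}
K-K'=\sech,
\end{equation}
so $\int K(y)e^{-i\xi y}dy=\pi/((1-i\xi)\cosh(\pi\xi/2))$. Poisson summation gives (\ref{poisson}). The series there has mean $1$ and is not constant, so $r<1$. As $\theta\to\infty$, the terms $j=\pm1$ give the last assertion.
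\end{proof}

\subsection{The lower bound in Theorem \ref{main}}

We first construct a model with real multiplicities, and then round them.

\begin{lemma}\label{gauss}
Let $\nu$ be supported in $[t_-,t_+]\subset(0,\infty)$, and let $x_1,\dots,x_k>0$ be distinct.
\begin{enumerate}
\item[(a)] There is a positive measure $\nu'$ with at most $k$ atoms, all in $[t_-,t_+]$, such that $U_{\nu'}\leq U_\nu$ on $(0,\infty)$, with equality at $x_1,\dots,x_k$.
\item[(b)] If $B>0$ and $\Lambda\geq\log(t_+/t_-)+2B$, the points can be chosen so that
\[
|\nu'|_1\geq r(k/\Lambda)\,|\nu|_1\,\frac1\pi\int_{-B}^BK .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{round}
If $\nu$ is supported in $(0,t_+]$, there is a list $\lfloor\nu\rfloor$, whose entries are atoms of $\nu$, such that
\[
0\leq U_\nu(x)-U_{\lfloor\nu\rfloor}(x)\leq\log(1+t_+^2/x^2).
\]
In particular, rounding decreases $J$ and $|\cdot|_1$ by at most $t_+$.
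\end{lemma}

\begin{proof}[Proof of Lemma \ref{gauss}]
(a) We may suppose that $\nu$ has more than $k$ atoms. We use the following classical result of Markov and Krein \cite[Chapter II]{KS}. Suppose that $2k$ continuous functions on a compact interval form a Chebyshev system, that is, every nontrivial linear combination has at most $2k-1$ zeros. Then for every finite positive measure on the interval there is a positive measure on it, with at most $k$ atoms, that gives the same integrals to these functions.

Consider the functions $\log(1+t^2/x_j^2)$ and $t^2/(x_j^2+t^2)$, $1\leq j\leq k$. As a function of $z=t^2$, a nontrivial combination vanishes at $0$, and its derivative is a nonzero rational function whose numerator has degree at most $2k-1$. By Rolle's theorem they form a Chebyshev system on $[t_-,t_+]$. We obtain $\nu'$ such that $D=U_\nu-U_{\nu'}$ and $D'$ vanish at every $x_j$.

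Write $\nu-\nu'$ as a combination of point masses at $t_1<\dots<t_n$ with nonzero coefficients $c_1,\dots,c_n$. At most $k$ of them are negative. So the number $h$ of sign changes of this sequence is at most $2k$, and $h=2k$ forces $c_1>0$. We have
\[
D'(x)=-\frac2xR(x^2),\qquad R(z)=\sum_{i=1}^n\frac{c_it_i^2}{z+t_i^2}.
\]
We count zeros with multiplicity. The function $R$ has at most $n-1$ zeros. It has one between any two consecutive poles whose residues have the same sign, so it has at most $h$ zeros in $(-t_1^2,\infty)$. Since $D(\infty)=0$, Rolle's theorem shows that $R$ has at least as many positive zeros as $D$, which has at least $2k$.

Therefore $h=2k$, the only zeros of $D$ are the $k$ double zeros $x_j$, and $R$ has exactly $2k$ zeros in $(-t_1^2,\infty)$. Since $c_1>0$, it follows that $R(z)>0$ for large $z$. So $D(x)>0$ for large $x$, and hence $D\geq0$ everywhere.

(b) Let $d=\Lambda/k$ and $\log x_j=\log t_--B+y+(j-1)d$, where $y\in[0,d]$. By (\ref{conv}), the average over $y$ of $\sum_jx_jU_\nu(x_j)$ is at least $d^{-1}|\nu|_1\int_{-B}^BK$. Choose $y$ for which the sum is at least its average. By (a) and (\ref{conv}),
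\[
\sum_jx_jU_\nu(x_j)=\sum_jx_jU_{\nu'}(x_j)\leq M(d)\,|\nu'|_1 .
\]
Since $r(k/\Lambda)=\pi/(dM(d))$, this proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{round}]
We have $U_\nu(x)=\int_0^{t_+}\nu([t,\infty))\frac{2t}{x^2+t^2}dt$. Define $\lfloor\nu\rfloor$ by replacing $\nu([t,\infty))$ with its integer part.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Put $L=\log N$ and $L'=\log(NL)\sim L$. Take any sequence of admissible lists $\alpha$ and of values of $k$, with $N\to\infty$. Passing to a subsequence, we may suppose that $k/L\to\theta\in[0,\infty]$. The case $\theta=\infty$ follows from the finite case, because $G_k$ increases with $k$ and $r$ tends to $1$ at infinity.

Fix $\eps\in(0,1/4)$. Choose an integer $A\geq\eps^{-2}$ such that $\int_{|y|>\log A}K\leq\pi\eps$. Let $b$ be the smallest $x\geq\delta/(NL)$ with $U_\alpha(x)\leq\ell$. Since $\ell\geq N$, (\ref{basic}) gives $b\leq\delta/\sqrt N$. So $Ab<\delta/A$ for large $N$.

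Split $\alpha$ into three lists $\alpha_-$, $\alpha_0$ and $\alpha_+$, with entries in $(0,Ab]$, $(Ab,\delta/A]$ and $(\delta/A,\infty)$ respectively. Put $S=|\alpha_0|_1$. We will repeatedly use $\delta\leq8G_1$.

\emph{Step 1: the middle part.} Suppose that $\nu$ is supported in $[Ab,\delta/A]$ and $U_\nu\leq U_\alpha$, and let $\beta=\lfloor\nu\rfloor$. By (\ref{conv}), $\int_0^bU_\beta\leq\pi\eps|\beta|_1$. Since $U_\beta\leq\ell$ on $[b,\infty)$, we get $J(\beta)\geq(1-\eps)|\beta|_1$. Also
\[
2|\beta|_2\leq2\sqrt{|\beta|_1\delta/A}\leq\eps(|\beta|_1+\delta).
\]
Lemmas \ref{minor} and \ref{round} then give, for large $N$,
\begin{equation}\label{middle}
G(\lfloor\nu\rfloor)\geq(1-2\eps)|\nu|_1-3\eps\delta .
\end{equation}
Taking $\nu=\alpha_0$, we obtain
\begin{equation}\label{Sbound}
S\leq(1+C\eps)G^*.
\end{equation}
Next apply Lemma \ref{gauss} to $\alpha_0$, with $B=\log A$ and $\Lambda=L'$. For each $j\geq1$ it gives a measure $\nu_j$ with at most $j$ atoms, all in $[Ab,\delta/A]$, such that
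\begin{equation}\label{nuj}
U_{\nu_j}\leq U_{\alpha_0},\qquad|\nu_j|_1\geq(1-\eps)\,r(j/L')\,S.
\end{equation}

\emph{Step 2: the other two parts.} The list $\alpha_+$ has at most $A^2$ entries, so $J(\alpha_+)\leq A\delta$. For $t\leq Ab$ we have $t^2/b^2\leq(1+A^2)\log(1+t^2/b^2)$. Hence $U_{\alpha_-}(x)\leq(1+A^2)\ell b^2/x^2$, and so $J(\alpha_-)\leq A^2\ell b$. There are two cases.
\begin{enumerate}
\item[(I)] $b=\delta/(NL)$. Then $J(\alpha_-)\leq\min\{pAb,A^2\ell b\}\leq3A^2Nb=o(\delta)$.
\item[(II)] $b>\delta/(NL)$, so $U_\alpha(b)=\ell$. Apply Lemma \ref{gauss}(a) to $\alpha$ with the single point $b$. It gives a measure $\nu'$ with one atom, located in $(0,\delta]$, and with $J(\nu')\geq\ell b/\pi$. By Lemmas \ref{minor} and \ref{round}, $G_1\geq\ell b/\pi-4\delta$. Hence $\ell b\leq CG_1$.
\end{enumerate}
In both cases,
\begin{equation}\label{ends}
G^*\leq J(\alpha)+o(\delta)\leq S+CA^2G_1 .
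\end{equation}

\emph{Step 3: the case $\theta=0$.} By (\ref{middle}) and (\ref{nuj}), $r(k/L')S\leq(1+C\eps)G_k$. Since $r(k/L')\sim r(k/L)\to0$, (\ref{ends}) gives
\[
r(k/L)\,G^*\leq(1+C\eps+o(1))\,G_k .
\]
Letting $\eps\to0$ proves the bound in this case.

\emph{Step 4: the case $0<\theta<\infty$.} Consider the grid of points $Ab(1+\eps)^{-i}$, $i=0,1,\dots$, stopped at the first point that is at most $\eps b$. Its size $n_0$ depends only on $A$ and $\eps$. Replace each entry $t$ of $\alpha_-$ by a mass $t^2/\bar t^{\,2}$ at the smallest grid point $\bar t\geq t$, and call the resulting measure $\nu_-$.

Since $\log(1+z)/z$ decreases, $U_{\nu_-}\leq U_{\alpha_-}$. For each entry, either $\bar t\leq(1+\eps)t$ or $\bar t\leq\eps b$. Therefore $U_{\nu_-}\geq(1-2\eps)U_{\alpha_-}$ on $[b,\infty)$.

Let $j=k-A^2-n_0$ and
\[
\nu=\alpha_++\nu_j+\nu_-,\qquad\beta=\alpha_++\lfloor\nu_j+\nu_-\rfloor .
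\]
The list $\beta$ takes at most $k$ values, $U_\beta\leq U_\nu\leq U_\alpha$, and $J(\beta)\geq J(\nu)-\eps\delta$.

In case (I), $J(\alpha)-J(\nu)\leq S-|\nu_j|_1+J(\alpha_-)$. In case (II), the difference $\min\{U_\alpha,\ell\}-\min\{U_\nu,\ell\}$ is at most $2\eps U_\alpha+U_{\alpha_0}-U_{\nu_j}$ on $[b,\infty)$. On $(0,b)$ it is at most $\ell-U_\nu(b)\leq2\eps\ell+U_{\alpha_0}(b)$, and $bU_{\alpha_0}(b)\leq\int_0^bU_{\alpha_0}\leq\pi\eps S$. So in both cases
\[
J(\alpha)-J(\nu)\leq S-|\nu_j|_1+2\eps J(\alpha)+\eps S+o(\delta).
\]
Lemma \ref{minor}, applied to $\alpha$ itself, gives $J(\alpha)\leq G^*+3\delta\leq CG^*$. Also $j/L'\to\theta$. By Lemma \ref{minor}, (\ref{Sbound}) and (\ref{nuj}),
\[
G^*-G(\beta)\leq\big(1-r(\theta)+C\eps+o(1)\big)G^* .
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\subsection{The upper bound in Theorem \ref{main}}

We use three more lemmas. The first controls every model with nonnegative gain.

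\begin{lemma}\label{compet}
If $\beta$ is a list with $G(\beta)\geq0$, then:
\begin{enumerate}
\item[(a)] $|\beta|_2\leq CG^*$;
\item[(b)] $G(\beta)=\av{v-e^{-u}(e^v-1)}+o(\delta)$, and the integrand is at most $\min\{u,v\}$;
\item[(c)] for $z\geq3$, the set $\{x\in(0,\pi):v-u\geq z\}$ has measure at most $CG^*e^{-z}$.
\end{enumerate}
\end{lemma}

The other two concern the circle $\mathbb R/L\mathbb Z$, where $L>0$. Put $K_L(y)=\sum_jK(y+jL)$ and $\check K_L(y)=K_L(-y)$. Let $Z(f)$ be the number of zeros of $f$ on the circle, counted with multiplicity. Lemma \ref{zeros} is a cyclic variation diminishing property in the sense of \cite{MSW}. Lemma \ref{lattice} is of the same type as the classical theorems on the optimality of equidistant quadrature nodes \cite{Motornyi,Zhen}, and its proof adapts a way of comparing critical points used in \cite{Pinkus}. We prove both in the form that we need.

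\begin{lemma}\label{zeros}
Let $\tau\neq0$ be a weak limit of finitely supported signed measures on the circle, each with at most $h$ cyclic sign changes. Then $Z(K_L*\tau)\leq h$ and $Z(\check K_L*\tau)\leq h$.
\end{lemma}

\begin{lemma}\label{lattice}
If $m$ is a positive measure on the circle with at most $k$ atoms, no other mass, and total mass $|m|$, then
\[
\max K_L*m\geq|m|\,\frac{M(L/k)}{k}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{compet}]
Let $w=v-u-\log\av{e^{v-u}}$. By (\ref{regret}),
\begin{equation}\label{div}
\av{e^w-1-w}=G^*-G(\beta)\leq G^* .
\end{equation}

(a) Let $a=\min\{|\beta|_2,a_0\}$, where $a_0\leq1/2$ is a small constant. Take $0<x\leq a$ and $x'\in[1,\pi]$. Then
\[
U_\beta(x)-U_\beta(x')\geq U_\beta(x)-U_\beta(2x)=\sum_i\log\Big(1+\frac{3\beta_i^2}{4x^2+\beta_i^2}\Big)\geq\log\Big(1+\frac{3|\beta|_2^2}{4x^2+|\beta|_2^2}\Big)\geq\log\frac85 .
\]
For $j\geq1$ we have $2\pi j\pm x\leq2\pi j+x'\leq2(2\pi j\pm x)$. So the terms of $F_\beta(x)$ with $j\neq0$ add up to at most $2^{s+1}F_\beta(x')\leq Ce^{-v(x')}$. Dividing by $F_\emptyset(x)\geq x^{-s}$, and using $v\leq U_\beta$, we get
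\[
e^{-v(x)}\leq e^{-U_\beta(x)}+Cx^se^{-v(x')}\leq\Big(\frac58+Ca_0^s\Big)e^{-v(x')}\leq\frac34e^{-v(x')}
\]
if $a_0$ is small enough.

Suppose that $a\geq10\delta$. Then $u\leq1/25$ on $[a/2,a]$, so $w(x)-w(x')>1/5$ for $x\in[a/2,a]$. Hence either $w\geq1/10$ on all of $[a/2,a]$, or $w\leq-1/10$ on all of $[1,\pi]$. In both cases (\ref{div}) gives $a\leq CG^*$. If $a<10\delta$, the same bound follows from Proposition \ref{size}. That proposition also gives $G^*\to0$, so $a=|\beta|_2$ for small $\delta$.

(b) By (a), Proposition \ref{size} and Lemma \ref{alias}(b), $\av v\leq C\delta\ell^{3/2}$. Since $G(\beta)\geq0$, (\ref{gain}) gives $Y\leq C\delta\ell^{3/2}$. By (\ref{mass}), $G(\beta)=\av v-Y+O(\delta^2\ell^3)$. The integrand is clearly at most $v$. Its maximum over $v$ is $u-1+e^{-u}\leq u$.

(c) Since $G(\beta)\geq0$, we have $\log\av{e^{v-u}}\leq\av v\leq1$. On the given set, $w\geq z-1\geq2$, so $e^w-1-w\geq e^{z-1}/2$. Now use (\ref{div}).
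\end{proof}

\begin{proof}[Proof of Lemma \ref{zeros}]
Let $\Phi(z)=\int\sum_j\sech(z-a+jL)\,d\tau(a)$. Suppose first that $\tau$ has $n$ atoms $a_i$, with nonzero masses $c_i$ and at most $h$ cyclic sign changes. Then $\Phi$ is meromorphic, $\Phi(z+L)=\Phi(z)$ and $\Phi(z+i\pi)=-\Phi(z)$. Modulo $L\mathbb Z+i\pi\mathbb Z$ it has $n$ simple poles, at the points $a_i+i\pi/2$. Since $\Phi^2$ is elliptic, $\Phi$ also has $n$ zeros.

On the line $\operatorname{Im}z=\pi/2$ the function $i\Phi$ is real, with residues $c_i$. It vanishes between any two consecutive poles whose residues have the same sign. This accounts for at least $n-h$ zeros. So $\Phi$ has at most $h$ zeros per period in the strip $|\operatorname{Im}z|<\pi/2$.

Under weak convergence the functions $\Phi$ converge locally uniformly in this strip. The limit is not zero, because the Fourier transform of $\sech$ does not vanish. By Hurwitz's theorem the bound holds for the given $\tau$.

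Finally, let $f=K_L*\tau$. By (\ref{ode}), $(e^{-y}f)'=-e^{-y}\Phi$, so Rolle's theorem gives $Z(f)\leq Z(\Phi)\leq h$. The statement for $\check K_L$ follows by reflection.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lattice}]
The case $k=1$ is trivial, so let $k\geq2$. Fix an integer $n\geq2$. For a positive measure $m$, put
\[
W_m=K_L*m,\qquad g_m=\check K_L*W_m^{n-1}.
\]
We will show that, among probability measures supported on at most $k$ points, $\int W_m^n$ is minimized by $k$ equal and equidistant atoms. Taking $n$-th roots and letting $n\to\infty$ then proves the lemma.

The functions $W_m^{n-1}-W_{m'}^{n-1}$ and $W_m-W_{m'}$ have the same sign. Riemann sums of a continuous function with $h$ zeros have at most $h$ cyclic sign changes. So two applications of Lemma \ref{zeros} give
\begin{equation}\label{chain}
Z(g_m-g_{m'})\leq Z(W_m-W_{m'})\leq h
\end{equation}
whenever $\tau=m-m'$ satisfies the hypothesis of that lemma.

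Call a finitely supported $m\neq0$ \emph{critical} if $g_m=1$ and $g_m'=0$ at all its atoms. A minimizer exists by compactness. Differentiating with respect to its masses and positions shows that a multiple of it is critical. A multiple of the equidistant measure is also critical. Indeed, by symmetry each of $g_m$ and $g_m'$ takes a single value on its atoms, and $\int g_m'\,dm=-\int W_m^{n-1}W_m'=0$.

We claim that a critical $m$ satisfies $g_m<1$ outside its atoms. Let $j$ be the number of atoms. Apply (\ref{chain}) with $h=2j$, taking for $m'$ the multiple of Lebesgue measure with $g_{m'}\equiv1$. It shows that the $j$ atoms are exactly double zeros of $g_m-1$ and that there are no other zeros. So $g_m-1$ has constant sign. By H\"older's inequality,
\[
\frac{|m|}L\int g_m=\frac1L\int W_m\int W_m^{n-1}\leq\int W_m^n=\int g_m\,dm=|m|.
\]
Thus the mean of $g_m$ is at most $1$, and the claim follows. In particular, a minimizer has exactly $k$ atoms, since moving a small mass to a new point decreases $\int W_m^n$.

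Let $m$ be the critical multiple of a minimizer, and $m'$ the critical equidistant measure, with spacing $d=L/k$. The $k$ gaps between consecutive atoms of $m$ have mean $d$. If one of them equals $d$, rotate $m'$ so that both ends of this gap are atoms of $m'$. Otherwise, some atom of $m$ has a gap smaller than $d$ on its left and a gap larger than $d$ on its right, and we rotate $m'$ so that it has an atom there.

Suppose that $m\neq m'$. At an atom of only one of the two measures, $g_m-g_{m'}$ is nonzero and has the sign of $m-m'$, by the claim. At a common atom it has a zero of multiplicity at least $2$. If all the atoms are common, there are at least $2k$ zeros and at most $k$ sign changes, contradicting (\ref{chain}).

Otherwise, the atoms that are not common divide the circle into arcs. Consider an arc that contains $j$ common atoms. Put $\chi=1$ if the signs at its ends differ, and $\chi=0$ if they agree. By parity, $g_m-g_{m'}$ has at least $2j+\chi$ zeros on this arc. The number of sign changes of $m-m'$ along the arc is $\chi$ if $j=0$, and at most $j+1$ if $j\geq1$. So it is at most $2j+\chi$, and it is strictly smaller if $j\geq2$ or if $j=\chi=1$. Our rotation produces an arc of one of these two kinds. Adding over the arcs contradicts (\ref{chain}). Hence $m=m'$.
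\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $L=\log N$ and $Q=e^{\sqrt L}$. Take the list
\[
\alpha=\big(\gamma/i:\ Q^4<i\leq N/Q^4\big),
\]
with $\gamma$ chosen so that $|\alpha|_2=\delta$. Its order is at most $p$, and $\gamma\sim\delta Q^2$, $|\alpha|_1\sim\gamma L$. Comparing the sum with an integral gives $U_\alpha(x)\leq\pi\gamma/x$.

Consider the nested intervals $I_j=[\gamma Q^j/N,\ \gamma/Q^j]$, $1\leq j\leq4$. On $I_1$ we have $\pi\gamma/x\leq\pi N/Q=o(\ell)$ and $x\leq\delta\ell$. The entries of $\alpha$ lie in $I_4$, so by (\ref{conv}),
\begin{equation}\label{tails}
\int_{(0,\infty)\setminus I_3}U_\alpha\leq|\alpha|_1\int_{|y|\geq\sqrt L}K=o(\gamma).
\end{equation}
Hence $J(\alpha)\sim\gamma L$. Since $\delta=o(\gamma)$, Lemma \ref{minor} and the bound $G^*\leq|\alpha|_1$ give $G^*\sim\gamma L$.

Let $\beta$ be any list with at most $k$ values and $G(\beta)\geq0$. All the estimates below are uniform in $\beta$ and $k$. By Lemma \ref{compet}(b) and (\ref{tails}),
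\begin{equation}\label{window}
G(\beta)\leq\frac1\pi\int_{I_3}U_\beta+o(\gamma).
\end{equation}

\emph{Step 1: a pointwise constraint.} Fix $\eps\in(0,1)$. We claim that, for large $N$,
\begin{equation}\label{ceiling}
xU_\beta(x)\leq(1+\eps)\pi\gamma\qquad\text{for all }x\in I_1 .
\end{equation}
Suppose that this fails at $x_0$, and put $z_0=\pi\gamma/x_0\geq\pi Q$. On $[(1-\eps/4)x_0,x_0]$ we have $u\leq(1+\eps/3)z_0$, while $v\geq(1-\eta)(1+\eps)z_0$ by Lemma \ref{alias}(a). So $v-u\geq\eps Q$ on an interval of length at least $\eps\gamma/(4N)$. Lemma \ref{compet}(c) gives $\eps e^{-L}\leq CLe^{-\eps Q}$, which is false for large $N$.

\emph{Step 2: entries outside $I_2$.} Write $I_2=[x_-,x_+]$, so that $I_3=[Qx_-,x_+/Q]$. For $x\in I_3$,
\[
\log\Big(1+\frac{t^2}{x^2}\Big)\leq
\begin{cases}
2(x_-/x)^2\log(1+t^2/x_-^2)&\text{if }t<x_-,\\[2pt]
\big(1+3\log(x_+/x)\big)\log(1+t^2/x_+^2)&\text{if }t>x_+.
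\end{cases}
\]
Add over the entries of $\beta$ outside $I_2$, integrate, and use (\ref{ceiling}) at $x_\pm$. These entries contribute $O(\gamma\sqrt L/Q)=o(\gamma)$ to (\ref{window}). So the list $\beta'$ of the entries in $I_2$ satisfies
\[
G(\beta)\leq|\beta'|_1+o(\gamma).
\]

\emph{Step 3: passing to the circle.} Let $m$ put a mass $t$ at the point $\log t$ modulo $L$, for each entry $t$ of $\beta'$. It is supported on at most $k$ points, and $|m|=|\beta'|_1$. By (\ref{conv}), $K_L*m(y)$ is the sum of $xU_{\beta'}(x)$ over the points $x=e^{y+jL}$, $j\in\mathbb Z$. At most one of these points is in $I_1$, and the others are at logarithmic distance at least $\sqrt L$ from $I_2$. By Lemma \ref{lattice} and (\ref{ceiling}),
\[
|\beta'|_1\frac{M(L/k)}k\leq(1+\eps)\pi\gamma+C|\beta'|_1e^{-\sqrt L/2}.
\]
Here $M(L/k)/k=\pi/(L\,r(k/L))\geq\pi/L$, so the last term can be absorbed in the left side. We obtain
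\[
G(\beta)\leq(1+\eps+o(1))\,\gamma L\,r(k/L)+o(\gamma).
\]
By Proposition \ref{profile}, $L\,r(k/L)\geq c$ for all $k\geq1$. Since $G^*\sim\gamma L$ and $\eps$ is arbitrary, the proof is complete.
\end{proof}

\subsection{The case $p=2$}

\begin{proof}[Proof of Theorem \ref{two}]
By a change of the time unit we may suppose that $\lambda_1+\lambda_2=1$, so $\lambda_1\lambda_2=P$. For a function $V\geq0$, put
\[
\mathcal G(V)=\frac1\pi\int_0^\infty\big(V-e^{-U_\lambda}(e^V-1)\big)dy\in[-\infty,\infty).
\]
The integrand is at most the integrable function $U_\lambda$.

Let $\mu$ be a fixed list of length at most $2$. By Lemma \ref{alias}, $u(\Delta y)\to U_\lambda(y)$ and $v(\Delta y)\to U_\mu(y)$ as $\Delta\to0$. The difference $U_\mu-U_\lambda$ is bounded above, and $v-u$ has the same upper bound. So $v$ and $e^{-u}(e^v-1)=e^{v-u}(1-e^{-v})$, evaluated at $\Delta y$, are dominated by a multiple of $U_\mu(y)$. By (\ref{gain}) and dominated convergence, the gain of $\mu$ divided by $\Delta$ tends to $\mathcal G(U_\mu)$. Since
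\[
\frac1\pi\int_0^\infty y^{-2}e^{-U_\lambda}dy=\frac12,\qquad\frac1\pi\int_0^\infty y^{-4}e^{-U_\lambda}dy=\frac1{2P},
\]
we find
\begin{equation}\label{limits}
2\mathcal G(U_\lambda)=1+P,\qquad2\mathcal G(U_{t^{(1)}})=2t-t^2,\qquad2\mathcal G(U_{t^{(2)}})=4t-2t^2-\frac{t^4}P .
\end{equation}
This shows that the lower limits in both statements are at least the stated values.

For the upper limits, take $\Delta_n\to0$ and models $\mu_n=t_n^{(q_n)}$ with nonnegative gain. By Lemma \ref{compet}(a), $q_nt_n^2$ is bounded. Along a subsequence, $U_{\mu_n}$ therefore converges pointwise to a function $V$, which is either $0$, or $q\log(1+t^2/y^2)$ with $t>0$, or $a/y^2$ with $a>0$. By Lemma \ref{alias}, $v(\Delta_ny)\to V(y)$. By Lemma \ref{compet}(b) and Fatou's lemma, the upper limit of the gain divided by $\Delta_n$ is at most $\mathcal G(V)$. We have $\mathcal G(0)=0$. If $q\geq3$ or $V=a/y^2$, the integral diverges at $0$ and $\mathcal G(V)=-\infty$. The remaining cases are those of (\ref{limits}). This proves the first limit, and taking $q_n=2$ throughout proves the second. Also $\psi(P)\leq\max_t(4t-t^4/P)=3P^{1/3}$.

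It remains to minimize over $P$. With $y=1/t$, the inequality $\psi(P)\leq1$ is equivalent to
\[
\frac1P\geq\max_{y>0}(4y^3-2y^2-y^4).
\]
The derivative of this polynomial is $-4y(y^2-3y+1)$. So the maximum is attained at $y=\varphi^2$, and it equals $\varphi^5$. Put $P_0=\varphi^{-5}$. For $P\leq P_0$ the limit is $1/(1+P)\geq1/(1+P_0)$, with equality only at $P_0$. For $P_0<P\leq1/4$, the choice $t=\varphi^{-2}$ gives
\[
\psi(P)\geq1+\varphi^{-3}\,\frac{P-P_0}{P}\geq1+4\varphi^{-3}(P-P_0)>\frac{1+P}{1+P_0},
\]
because $4\varphi^{-3}>0.94>1/(1+P_0)$.
\end{proof}

\end{document}
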